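# A SHORT PROOF OF THE FOURDRINIER–STRAWDERMAN–WELLS THEOREM ON BAYES MINIMAX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

The mean of a multivariate normal distribution with identity covariance is estimated under quadratic loss, with a variance mixture of normals as the prior. Fourdrinier, Strawderman and Wells showed that the Bayes estimator is minimax when a weighted logarithmic derivative of the mixing density is the sum of a monotone part and a bounded part, with suitable bounds. We prove their theorem, with the same constants, by differentiating one function that changes sign once. No boundary limits and no likelihood ratio comparison are needed. The mixing density is taken to be positive and locally absolutely continuous, with a finite marginal; their limit condition at infinity is not used.

*AMS subject classifications.* Primary 62C20; secondary 62C10.

*Key words and phrases.* Bayes estimator, minimaxity, normal mean, sign change, superharmonic function, variance mixture.

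## 1. Introduction

Strawderman [11] found proper Bayes minimax estimators of a normal mean in five or more dimensions, and Faith [1] enlarged the class. Both relied on monotonicity of the shrinkage function. Stein [10] showed that superharmonicity of the square root of the marginal density is enough. Fourdrinier, Strawderman and Wells [2, Theorem 1] turned Stein's criterion into a condition on the mixing density of a variance mixture of normals. Their theorem allows nonmonotone shrinkage and applies, in high enough dimension, to Student priors.

The proof in [2] writes Stein's criterion as an inequality between two ratios of integrals and integrates by parts in each ratio. It then controls the four resulting boundary terms and compares expectations under two different densities by a monotone likelihood ratio argument. The same plan appears in recent work. Maruyama and Matsuda [9] use it for U-shaped priors, with a correlation inequality as the comparison step, and it is used for a generalized beta family in [4, Section 4.2.2]. Other treatments and extensions are in [3, Chapter 3], [6] and [8]. As we recall them, these follow that plan too, but our detailed comparison is only with [2], [4] and [9].

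Our purpose is to give a simpler proof. We multiply the posterior density of the mixing variance by a linear function, chosen so that Stein's criterion appears when the derivative of the product is integrated. The product is positive to the left of a certain point and negative to its right. This one fact replaces both the analysis of boundary terms and the likelihood ratio comparison.

The reduction to Stein's criterion is that of [2] and [10]. Replacing a monotone function by its value at a sign change is a classical device; see Karlin and Rubin [5]. Our contribution is the choice of multiplier, which in effect merges the two integrations by parts of [2] before anything is estimated.

Section 2 fixes the notation and computes the risk. Section 3 contains the theorem, its proof and a corollary of the proof. Two examples are given in Section 4 and some closing remarks in Section 5.

## 2. Marginals and risk

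**2.1. The model.** We observe $X\sim\mathcal N_k(\theta,I_k)$, $k\ge3$, and the loss is $\|\delta-\theta\|^2$. Given $v>0$, the prior on $\theta$ is $\mathcal N_k(0,vI_k)$, and $v$ has the possibly improper density $h$. Throughout, $h$ is positive and locally absolutely continuous on $(0,\infty)$, and

$$\int_0^\infty (v+1)^{-k/2}h(v)\,dv<\infty. \tag{1}$$

Condition (1) says that the marginal is finite, so that there is a Bayes estimator to discuss. Comment 1 shows that these conventions lose nothing from the setting of [2]. We write

$$l(v)=-(v+1)\frac{h'(v)}{h(v)},\qquad t=\frac1{v+1},\qquad s=\frac{\|x\|^2}{2}.$$

Given $v$, the law of $X$ is $\mathcal N_k(0,t^{-1}I_k)$. Hence the marginal density of $X$ and the posterior density of $v$ are

$$m(x)=(2\pi)^{-k/2}\int_0^\infty t^{k/2}e^{-st}h(v)\,dv,\qquad q(v)=\frac{t^{k/2}e^{-st}h(v)}{(2\pi)^{k/2}m(x)}.$$

Let $\mu=\int_0^\infty t\,q\,dv$ and $\mu_2=\int_0^\infty t^2q\,dv$. Both depend on $x$ and lie in $(0,1)$. The (generalized) Bayes estimator is the posterior mean $\delta(x)=(1-\mu)x$.

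**2.2. Stein's criterion.** We use two standard facts. First, $X$ is minimax, with constant risk $k$ [7]. Second, if $\gamma:\mathbb R^k\to\mathbb R^k$ is continuously differentiable, and $\gamma$ and its first derivatives grow at most polynomially, then [10]

$$E_\theta\|X+\gamma(X)-\theta\|^2=k+E_\theta\big[\|\gamma(X)\|^2+2\operatorname{div}\gamma(X)\big].$$

By (1) and $0<t<1$, we may differentiate under the integral sign. This gives $\nabla\log m=-\mu x$ and $\nabla\mu=-(\mu_2-\mu^2)x$. Thus $\gamma(x)=-\mu x$ satisfies the growth conditions, and

$$4\frac{\Delta\sqrt m}{\sqrt m}=\|\gamma\|^2+2\operatorname{div}\gamma=2\big[s(2\mu_2-\mu^2)-k\mu\big].$$

Therefore $\sqrt m$ is superharmonic and $\delta$ is minimax as soon as

$$s(2\mu_2-\mu^2)\le k\mu\qquad\text{for every }x\in\mathbb R^k. \tag{2}$$

## 3. The theorem

The following is Theorem 1 of [2]. It is stated without their assumption that $h(v)/(v+1)^{k/2}\to0$ as $v\to\infty$, and with $l_2$ allowed to vanish.

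**THEOREM 1.** *Let $h$ be positive and locally absolutely continuous, and let (1) hold. Suppose that $l=l_1+l_2$, where $l_1$ is nondecreasing and*

$$l_1\le A,\qquad 0\le l_2\le B,\qquad \tfrac12A+B\le\frac{k-2}{4}.$$

*Then $\sqrt m$ is superharmonic and $\delta$ is minimax. In particular, $\delta$ is a proper Bayes minimax estimator when $h$ is integrable.*

**PROOF OF THEOREM 1.** Fix $x$, so that $s$, $\mu$ and $\mu_2$ are constants, and put

$$G(v)=\big[2-\mu(v+1)\big]\,q(v),\qquad v_0=\frac2\mu-1>1.$$

Both $G$ and $2t-\mu$ are positive for $v<v_0$ and negative for $v>v_0$. Since $dt/dv=-t^2$ and $h'/h=-tl$, we have $q'=t(st-k/2-l)\,q$. Hence, almost everywhere,

$$G'=\big[(2t-\mu)(st-k/2-l)-\mu\big]\,q. \tag{3}$$

Let $c=l_1(v_0)$. As $l_1$ is nondecreasing, $(2t-\mu)(l_1-c)\le0$, and so

$$(2t-\mu)(l-c)\le(2t-\mu)\,l_2\le2Bt. \tag{4}$$

By (3) and (4), whenever $0<a<v_0<b$,

$$\int_a^b\big[(2t-\mu)(st-k/2-c)-2Bt-\mu\big]\,q\,dv\le G(b)-G(a)<0.$$

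The bracket is bounded and $q$ is a probability density, so we may let $a\to0$ and $b\to\infty$ in the integral. This gives

$$s(2\mu_2-\mu^2)\le\Big(\frac k2+1+c+2B\Big)\mu. \tag{5}$$

Since $c+2B\le A+2B\le k/2-1$, inequality (2) follows. If $h$ is integrable, normalizing it makes the prior proper and leaves $\delta$ unchanged. $\square$

The decomposition of $l$ was used only to obtain (4) with $c+2B\le k/2-1$. It can therefore be replaced by a condition on $l$ itself.

**COROLLARY 1.** *Let $h$ be positive and locally absolutely continuous, and let (1) hold. The conclusions of Theorem 1 remain true if, in place of the decomposition,*

$$2l(u)-l(w)\le\frac{k-2}{2}\qquad\text{whenever }0<u\le w\text{ and }w\ge1. \tag{6}$$

**PROOF.** Keep $G$ and $v_0$ as above, and set $c=\inf_{w\ge v_0}l(w)$, which is finite by (6). Define $B$ by $c+2B=k/2-1$. Then $l\ge c$ on $[v_0,\infty)$, and (6) gives $l\le c+B$ on $(0,v_0]$. At $v_0$ these two bounds show that $B\ge0$. It follows that $(2t-\mu)(l-c)\le2Bt$ on both sides of $v_0$. This yields (5), and hence (2), as before. $\square$

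The hypothesis of Theorem 1 implies (6), since $2l(u)-l(w)\le l_1(u)+2B\le A+2B$ for $u\le w$. The running infimum that defines $c$ is also used in [9, (3.1)].

**COMMENT 1.** The conventions of Section 2.1 cover every prior treated by Theorem 1 of [2]. Suppose first that $h$ is only assumed to be differentiable everywhere. The decomposition makes $l$ locally bounded, so $\log h$ is locally Lipschitz and $h$ is locally absolutely continuous.

Next, $l\le A+B$ makes $(v+1)^{A+B}h(v)$ nondecreasing, so $h$ is bounded near $0$. Condition (1) is then equivalent to $\int_1^\infty v^{-k/2}h(v)\,dv<\infty$. If this fails, the prior density is infinite at every $\theta$, a case excluded by the definition of a variance mixture in [2, Section 3].

**COMMENT 2.** The multiplier in $G$ can be read off from the goal. The left side of (2) is the posterior mean of $(2t-\mu)st$, and $st$ is the only term of $q'/(tq)$ that involves $s$. One therefore multiplies $q$ by $(2t-\mu)/t=2-\mu(v+1)$.

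## 4. Examples

**4.1. Student priors.** The Student prior with $n$ degrees of freedom and unit scale has $h(v)\propto v^{-n/2-1}e^{-n/(2v)}$, so

$$l(v)=\frac n2+1+\frac1v-\frac{n}{2v^2}.$$

This function increases up to $v=n$, where it equals $n/2+1+1/(2n)$, and it exceeds $n/2+1$ exactly when $v>n/2$. Take $l_1=\min(l,\,n/2+1)$, $A=n/2+1$ and $B=1/(2n)$. Theorem 1 gives minimaxity for $k\ge n+4+2/n$, which is the range found in [2, Section 4.3].

**4.2. A prior with oscillating $l$.** Condition (6) is strictly weaker than the hypothesis of Theorem 1. Let

$$h(v)=(v+1)^{1-k/2}\exp\int_0^v\frac{3+\sin u}{(u+1)^2}\,du.$$

The exponential factor is bounded, so (1) holds for $k\ge3$ and $h$ is integrable for $k\ge5$. Here $l=k/2-1-\varphi$ with $\varphi(v)=(3+\sin v)/(v+1)$. Condition (6) reads $\varphi(w)\le2\varphi(u)$, and this holds for $u\le w$ because $2\le3+\sin v\le4$. Thus $\delta$ is minimax.

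A decomposition as in Theorem 1 would give $k/2-1=\sup l\le A+B\le k/2-1-B$. That would force $B=0$ and make $l$ nondecreasing, whereas $l'(2\pi)<0$.

## 5. Concluding remarks

After Stein's reduction, the proof consists of the derivative (3), the pointwise bound (4) and one integration. It uses a single posterior density and only the first two posterior moments of $t$. Only the signs of $G(a)$ and $G(b)$ matter, so no limit of $h$ at either endpoint has to be examined. Because (4) is applied before integrating, the posterior integrability of $l$ is never in question, even when $l$ is unbounded, as it is for Student priors.

The conditions are sufficient, and we do not claim that they are necessary. In particular, they exclude mixing densities that are unbounded at the origin, such as those studied in [9].
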